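# A Square-Root Law for Differentially Private Estimation in Metric Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

A differentially private estimator pays for the size of the set in which its target may lie. For a general metric loss and $M$ candidate values, the known general-purpose methods multiply the sample size by about $\log M$.

We show that a factor of $\sqrt{\log M}$ suffices, and that it falls to $\sqrt{(\log M)/k}$ for estimators that withstand $k$ outliers. The error grows by a factor that measures the largest expander in the parameter space. This factor is constant in $L_1$, in Hilbert space and in Hadamard manifolds, and is logarithmic in the dimension in every normed space. Under Gaussian differential privacy we prove matching lower bounds, and deduce that in spaces without large expanders the attainable dependences on the range are precisely those given by the small-ball probabilities of a prior. Under approximate differential privacy no range is needed, and the cost is governed by the square root of the doubling dimension.

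## 1. Introduction

Chaudhuri & Hsu (2012) identified two obstacles to estimating a real-valued functional with differential privacy: its gross error sensitivity, and the length of its range. They pointed out that the second obstacle affects even robust estimators, and asked how priors could be used against it. The question is most pressing when the target is a matrix, a density, a ranking or a point on a manifold, since the number of distinguishable values is then enormous.

We study it for functionals with values in a metric space. Suppose that a non-private estimator uses $n$ samples and remains accurate when fewer than $k$ of them are corrupted. The case $k=1$ assumes no robustness. Given $mn$ samples, how many candidate values can be searched privately? At privacy level $\mu\le1$, the exponential mechanism handles $\exp(ckm\mu)$ of them.

Our main result (Theorem 3) handles $\exp(ckm^2\mu^2)$ candidates, and Theorem 2 shows that this exponent is optimal when $m\mu\ge1$. The loss in accuracy is a single geometric constant $K$, which is small in many spaces of statistical interest. The estimator needs neither a linear structure nor a way of adding noise to the parameter, and it does not need to know the non-private error.

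This gives a sharp answer to the question about priors. Take $k=1$ and any space with finite $K$. Each prior yields a private estimator whose extra error at $\theta$ is of the order of the radius of the ball around $\theta$ with prior mass $\exp(-cm^2\mu^2)$. Conversely, every general method of privatization has extra error at least such a radius, for some prior and at all $\theta$ simultaneously.

Finally, under $(\alpha,\delta)$-differential privacy we remove the range altogether (Theorem 4). The sample size then grows with the square root of the intrinsic dimension of the parameter set.

**Related Work**

Splitting the data into blocks and aggregating the block estimates is due to Nissim et al. (2007). In Euclidean $\mathbb R^p$, about $\sqrt p$ blocks suffice (Tsfadia et al., 2022; Narayanan et al., 2022). Hopkins et al. (2023) and Asi et al. (2023) privatize robust estimators in any norm, at a cost linear in the dimension or log-volume. Our bounds improve that dependence when $k$ is smaller than the log-volume; otherwise theirs are better. Afzali et al. (2026) evaluate black-box functions in $\mathbb R^p$ with a different, convex-hull guarantee.

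The closest precedents for $\sqrt{\log M}$ concern means. They are the projection mechanism in Euclidean space (Nikolov et al., 2013; Błasiok et al., 2019), and private multiplicative weights (Hardt & Rothblum, 2010), which also pays for privately selecting its queries. Selection with arbitrary scores needs order $\log M$ samples (Steinke & Ullman, 2017), so some structure must be used.

Our estimator is a multiplicative-weights form of noisy binary search (see Nowak, 2011). Its queries are random cuts, obtained by a minimax argument that Andoni et al. (2018) used for near-neighbor search. Lemma 1 combines the interleaving of Hamming neighborhoods (Fang et al., 2022) with stability from strong convexity (compare Kothari et al., 2022). Our lower bounds adapt the packing argument of Bun & Steinke (2016), treating an output distribution as a prior as in Beimel et al. (2013).

## 2. Preliminaries

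Throughout, $(Y,d)$ is a separable metric space with closed balls $B(y,r)$, and $T\colon\mathcal F\to Y$ is a functional on a family of distributions over $\mathcal X$. We write $d_H$ for Hamming distance, $|\cdot|$ for the Euclidean norm, and $\Phi$ for the standard normal CDF. The letters $c,C$ denote positive absolute constants that may change between uses. All events below are assumed measurable.

**Definition 1.** An algorithm $\mathcal A$ is *$(\alpha,\delta)$-differentially private* if $\Pr[\mathcal A(D)\in S]\le e^\alpha\Pr[\mathcal A(D')\in S]+\delta$ for all events $S$ whenever $d_H(D,D')=1$. It is *$\mu$-Gaussian differentially private* ($\mu$-GDP) if instead
$$\Phi^{-1}(\Pr[\mathcal A(D)\in S])\le\Phi^{-1}(\Pr[\mathcal A(D')\in S])+\mu .$$

We use two standard facts (Dong et al., 2022; Bun & Steinke, 2016). Releasing $J$ adaptively chosen statistics, each of Euclidean sensitivity $\Delta$ and each with $N(0,\sigma^2I)$ noise, is $(\sqrt J\Delta/\sigma)$-GDP. Also, $\mu$-GDP implies $(\mu^2/2+\mu\sqrt{2\ln(1/\delta)},\delta)$-differential privacy.

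**Definition 2.** The *error* $\mathrm{err}(\mathcal A,F)$ is the $3/4$-quantile of $d(\mathcal A(D),T(F))$ when $D$ is drawn i.i.d. from $F$. For a fixed non-private estimator $\hat T\colon\mathcal X^n\to Y$, the *robust error* $r_k(F)$ is the least $r$ such that, with probability at least $3/4$ over $D\sim F^n$,
$$d(\hat T(D'),T(F))\le r\quad\text{for all }D'\text{ with }d_H(D,D')<k. \tag{1}$$
A sample satisfying (1) with $r=r_k(F)$ is called *good*.

Thus $r_1$ is the ordinary error. If $\hat T$ is the plug-in estimator and the gross error sensitivity of $T$ at scale $1/n$ is everywhere at most $\Gamma$, then $r_k\le r_1+2\Gamma(k-1)/n$.

**Definition 3.** The *effective range* of a prior $\pi$ at $\theta\in Y$ and level $t$ is
$$R_\pi(\theta,t):=\min\{r\ge0:\pi(B(\theta,r))\ge e^{-t}\}.$$

**Definition 4.** An *expander in $Y$* is a reversible Markov chain on a finite subset of $Y$ whose transition operator has $L^2$ norm at most $1/2$ on mean-zero functions. The *expander constant* $K(Y)$ is the least $K\in[1,\infty]$ such that every expander with steps of length at most $s$ satisfies $\mathbb E\,d(U,\tilde U)\le Ks$. Here $U,\tilde U$ are independent draws from the stationary law.

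Passing to a subset cannot increase $K$. The following bounds are known in metric geometry (see Linial et al., 1995; Gromov, 2003; Naor, 2017). Appendix A gives short proofs.

**Proposition 1.** *We have $K(Y)\le2$ if $Y$ is an $L_q$ space with $1\le q\le2$, or a Hadamard manifold (complete, simply connected and nonpositively curved). We have $K(Y)\le\log_2p+4$ if $Y$ is any $p$-dimensional normed space.*

## 3. Lower Bounds

### 3.1. Lower Bounds Based on Priors

Every private estimator has an implicit prior that limits its accuracy.

**Theorem 1.** *Let $\mathcal A$ be a $\mu$-GDP estimator on $N$ samples, and let $\pi$ be the law of its output under some distribution $F_0$. Let $\rho>0$ and $t:=C(1+\rho^2N^2\mu^2)$. If $d_{\mathrm{TV}}(F,F_0)\le\rho$, then every set $S$ with $\Pr_F[\mathcal A\in S]\ge1/8$ has $\pi(S)\ge e^{-t}$. In particular,*
$$\mathrm{err}(\mathcal A,F)\ge R_\pi(T(F),t).$$

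**Example 1.** Let $n\ge2$ and $\mathcal X=Y\cup\{\perp\}$. Put $F_\theta=(1-\frac2n)\delta_\perp+\frac2n\delta_\theta$ and $T(F_\theta)=\theta$. A sample of size $n$ contains $\theta$ with probability at least $1-e^{-2}$, so $r_1=0$. Yet for every $\mu$-GDP estimator on $mn$ samples there is a prior $\pi$ such that
$$\mathrm{err}(\mathcal A,F_\theta)\ge R_\pi\big(\theta,\,C(1+m^2\mu^2)\big)\quad\text{for all }\theta\in Y.$$

*Proof of Theorem 1.* Let $f(D):=\Pr_{\mathcal A}[\mathcal A(D)\in S]$. Couple $D\sim F^N$ with $D_0\sim F_0^N$ so that $\mathbb E\,d_H(D,D_0)\le\rho N$. Since $\mathbb Ef(D)\ge1/8$, we have $f(D)\ge1/16$ with probability at least $1/16$. By Markov's inequality, with probability at least $1/32$ this holds together with $d_H(D,D_0)\le32\rho N$. On that event, iterating Definition 1 gives $f(D_0)\ge\Phi(-2-32\rho N\mu)$. Hence
$$\pi(S)\ge\tfrac1{32}\Phi(-2-32\rho N\mu)\ge e^{-t}.$$
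For the last claim, take $S=B(T(F),\mathrm{err}(\mathcal A,F))$. □

### 3.2. Lower Bounds as a Function of Robustness

In the worst case, robustness enlarges the exponent by at most a factor of order $k$.

**Theorem 2.** *For each $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ with the following property. For all $k,m\in\mathbb N$ and $\mu>0$, there are a finite $Y\subset\ell_1$ with $\ln|Y|\le C_\varepsilon k(1+m^2\mu^2)$, a functional $T\colon\mathcal F\to Y$, and an estimator on $n$ samples with $r_k\le\varepsilon$ throughout $\mathcal F$, such that every $\mu$-GDP estimator on $mn$ samples has error at least $1/2$ at some $F\in\mathcal F$.*

*Proof.* Put $p=\lceil4k/\varepsilon\rceil$, $\ell=\lceil\ln(8/\varepsilon)\rceil$ and $n=\ell p$. Let $t=C(1+\ell^2m^2\mu^2)$, with $C$ from Theorem 1, and $q=\lceil8e^t\rceil$. Take $Y=\{1,\dots,q\}^p$ with the normalized Hamming metric, which embeds isometrically in $\ell_1$. Let $F_\theta$ be uniform on the $p$ pairs $(i,\theta_i)$, and let $T(F_\theta)=\theta$.

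The non-private estimator copies the first value it sees for each coordinate. The expected fraction of unseen coordinates is at most $e^{-\ell}\le\varepsilon/8$, so this fraction is at most $\varepsilon/2$ with probability at least $3/4$. A corrupted entry affects at most two coordinates. Hence $r_k\le\varepsilon/2+2k/p\le\varepsilon$.

Now fix a private estimator, an index $i$, and all coordinates of $\theta$ other than $\theta_i$. The $q$ resulting distributions are within total variation $1/p$ of one another. Apply Theorem 1 to the $i$-th output coordinate. It shows that at most $e^t\le q/8$ values of $\theta_i$ are recovered with probability $1/8$ or more.

For uniformly random $\theta$, each coordinate is therefore correct with probability at most $1/4$, and the expected distance is at least $3/4$. If the error were below $1/2$ at every $\theta$, the expected distance would be at most $5/8$. □

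## 4. Upper Bounds

### 4.1. Statistical Guarantees

For a finite list of candidates $V\subset Y$, Section 4.4 constructs an estimator $\mathcal A_V$ on $mn$ samples. It depends only on $V$, $\hat T$, $k$ and $m$.

**Theorem 3.** *Suppose $m\ge C$ and $km^2\mu^2\ge C\ln(2|V|)$. Then $\mathcal A_V$ is $\mu$-GDP. For every $F\in\mathcal F$, with probability at least $4/5$,*
$$d(\mathcal A_V,T(F))\le C\,K(V)\,\big(r_k(F)+d(T(F),V)\big).$$

Taking $\varepsilon$ to be a small constant in Theorem 2 shows that, for $m\mu\ge1$, the permitted value of $\ln|V|$ is optimal up to a constant factor.

**Corollary 1.** *Let $\pi$ be any prior on $Y$ and let $t\ge1$. If $m\ge C$ and $km^2\mu^2\ge Ct$, there is a $\mu$-GDP estimator $\mathcal A_\pi$ on $mn$ samples such that, for every $F\in\mathcal F$,*
$$\mathrm{err}(\mathcal A_\pi,F)\le C\,K(\mathrm{supp}\,\pi)\,\big(r_k(F)+R_\pi(T(F),t)\big).$$

*Proof.* Let $V$ consist of $\lceil3e^t\rceil$ independent draws from $\pi$, and run $\mathcal A_V$. The list misses $B(T(F),R_\pi(T(F),t))$ with probability at most $e^{-3}<1/20$. □

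Corollary 1 and Example 1 together determine the role of the range. Let $K(Y)<\infty$, and let $m$ and $m\mu$ exceed an absolute constant. Call a function $b$ on $Y$ *attainable* if every estimator of every $Y$-valued functional has a $\mu$-GDP version that uses $m$ times as many samples and has error at most $CK(Y)r_1(F)+b(T(F))$. Then:

- For every prior $\pi$, the function $CK(Y)\,R_\pi(\cdot,cm^2\mu^2)$ is attainable.
- Every attainable function is pointwise at least $R_\pi(\cdot,Cm^2\mu^2)$ for some prior $\pi$.

**Example 2.** Let $T$ take values in a ball of radius $R$ in any norm on $\mathbb R^p$. The uniform prior has $R_\pi(\theta,t)\le2Re^{-t/p}$ on this ball, so the error is at most
$$C\ln(2p)\,\big(r_k(F)+R\,e^{-ckm^2\mu^2/p}\big).$$
In $\ell_1$ the logarithm disappears.

**Example 3.** Consider $p\times p$ matrices of rank at most $s$ and norm at most $R$, in the operator or nuclear norm. For $r\le R$ they have an $r$-net with $\ln|V|=O(sp\ln(2pR/r))$. If $r_k\le r$, we obtain error $O(r\ln(2p))$ with
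$$m=O\Big(1+\mu^{-1}\sqrt{sp\ln(2pR/r)/k}\Big).$$
For rankings of $p$ items under Kendall's distance, which is an $\ell_1$ metric, $m=O(1+\mu^{-1}\sqrt{p\ln(2p)/k})$ gives error $O(r_k)$.

### 4.2. Bounding the Sensitivity

The first ingredient turns robustness into low sensitivity, with no dependence on dimension.

**Lemma 1.** *Let $f$ map data sets to a finite subset of a Euclidean unit ball. For each $k\ge1$ there is a map $g$ such that $g(D)\in\mathrm{conv}\{f(D'):d_H(D,D')<k\}$ for all $D$, and $|g(D)-g(D')|\le4/\sqrt k$ whenever $d_H(D,D')=1$.*

*Proof.* Let $o$ and $\rho$ be the center and radius of the smallest ball containing a finite set $S$. Then $o=\sum_iw_ix_i$ is a convex combination of points $x_i\in S$ with $|x_i-o|=\rho$. If a set $S'\supset S$ has center $o'$ and radius $\rho'$, it follows that
$$\rho'^2\ge\sum_iw_i|x_i-o'|^2=\rho^2+|o-o'|^2. \tag{2}$$

Let $o_j(D)$ and $\rho_j(D)\le1$ be the center and radius of $S_j(D):=\{f(D''):d_H(D,D'')\le j\}$. Define $g(D):=\frac1k\sum_{j=0}^{k-1}o_j(D)$, which lies in the stated convex hull. For neighboring $D,D'$ we have $S_j(D)\subset S_{j+1}(D')\subset S_{j+2}(D)$. By (2),
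$$\sum_{j=0}^{k-2}|o_j(D)-o_{j+1}(D')|^2\le\sum_{j=0}^{k-2}\big(\rho_{j+2}(D)^2-\rho_j(D)^2\big)\le2.$$
The two unpaired centers $o_{k-1}(D)$ and $o_0(D')$ are within distance $2$. Cauchy–Schwarz gives $k|g(D)-g(D')|\le\sqrt{2k}+2\le4\sqrt k$. □

### 4.3. Choosing the Queries

The second ingredient starts from any belief about the target and produces a guess and a query. The query is informative about every candidate other than the guess. It is also nearly constant on every ball that is small relative to its distance from the guess. No data are used to choose it.

**Lemma 2.** *There is an absolute constant $C_0$ with the following property. Let $\nu$ be a probability measure with full support on a finite metric space $V$, and let $K=K(V)$. There are a point $z\in V$ and a map $\phi$ from $V$ to a Euclidean unit ball, with image of diameter at most $\sqrt2$, such that:*

1. *$|\phi(y)-\mathbb E_\nu\phi|\ge1/6$ for every $y\ne z$;*
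2. *$|\phi(x)-\phi(y)|\le1/20$ whenever $d(x,y)\le d(y,z)/(C_0K)$.*

*Proof.* Set $\varepsilon=1/1200$, $h=\varepsilon/20$, $j=\lceil3/h^2\rceil$ and $C_0=24j$. Let $B(z,R)$ have the smallest radius among balls of $V$ with $\nu$-mass at least $1/2$. If $R=0$, the indicator of $z$ has both properties. So assume $R>0$, and call two points *close* if their distance is at most $s:=R/(6jK)$.

*Step 1: a balanced cut.* Let $w$ be a symmetric probability distribution on ordered close pairs. We find a set $A$ with $\nu(A)\in[1/6,5/6]$ that separates a $w$-random pair with probability at most $\varepsilon$.

Let $w_1$ be the marginal of $w$, and let $\lambda:=0.9\nu+0.1w_1$. Start with $A=\emptyset$. While $\lambda(A)<1/4$, put $W=V\setminus A$ and add to $A$ a nonempty set $S\subset W$ satisfying
$$\lambda(S)\le\lambda(W)/2,\qquad w\big(S\times(W\setminus S)\big)\le\varepsilon\lambda(S)/2. \tag{3}$$
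If such a set always exists, the process ends with $\lambda(A)\in[1/4,5/8]$, and hence $\nu(A)\in[1/6,5/6]$. Summing (3) gives $2w(A\times A^c)\le\varepsilon$, as required.

Suppose instead that at some stage no set satisfies (3). Consider the chain on $W$ that moves from $x$ to $y\ne x$ with probability $w(x,y)/(10\lambda(x))$, and otherwise stays put. It is well defined because $w_1\le10\lambda$. It is reversible for $\lambda(\cdot\mid W)$ and has conductance at least $h$.

By Cheeger's inequality (Sinclair & Jerrum, 1989), its spectral gap is at least $h^2/2$. The nontrivial eigenvalues of its lazy version thus lie in $[0,1-h^2/4]$. The $j$-th power of the lazy chain is therefore an expander, with steps of length at most $js$.

By Definition 4 and Markov's inequality, some ball of radius $5jKs<R$ has $\lambda(\cdot\mid W)$-mass at least $4/5$. Since $\lambda(W)>3/4$, its $\lambda$-mass exceeds $3/5$, so its $\nu$-mass exceeds $1/2$. This contradicts the choice of $R$.

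*Step 2: a random cut.* Apply the minimax theorem to the finite game between balanced sets and close pairs. By Step 1, there is a random set $A$, always with $\nu(A)\in[1/6,5/6]$, that separates each close pair with probability at most $\varepsilon$.

*Step 3: localization.* Independently let $B=B(z,\xi R)$, with $\xi$ uniform on $[1,2]$. Define
$$\phi(y):=\big(\mathbf 1_{B\cap A}(y),\,\mathbf 1_{B\setminus A}(y)\big),$$
viewed as a vector in $L^2$ of the law of $(A,B)$. This space is finite-dimensional. We have $|\phi(y)|\le1$ and $|\phi(x)-\phi(y)|^2\le2$.

For property 1, $|\phi(y)-\mathbb E_\nu\phi|^2$ is the expectation of
$$\big(\mathbf 1_{B\cap A}(y)-\nu(B\cap A)\big)^2+\big(\mathbf 1_{B\setminus A}(y)-\nu(B\setminus A)\big)^2.$$
If $y\in B$, one of the terms is at least $1/36$. If $y\notin B$, the sum is at least $\nu(B)^2/2\ge1/8$.

For property 2, first suppose $d(y,z)\le4R$. Then $x,y$ are close, and $B$ separates them with probability at most $s/R\le\varepsilon$. So $|\phi(x)-\phi(y)|^2\le3\varepsilon=1/400$. If instead $d(y,z)>4R$, both points lie outside $B(z,2R)$, where $\phi$ vanishes. □

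### 4.4. Estimator Based on Noisy Cuts

Split the data into $m$ blocks of size $n$, and form $m':=\lfloor m/57\rfloor$ groups $D_1,\dots,D_{m'}$ of 57 blocks each. On a group, define $\tilde T$ as follows. Compute $\hat T$ on each block, choose the estimate that is the center of the smallest ball containing a majority of the 57 estimates, and round it to a nearest point of $V$. Break ties by a fixed rule.

To *query* a map $\phi$ on $V$, take the map $g$ that Lemma 1 provides for $f=\phi\circ\tilde T$, and release
$$\frac1{m'}\sum_{i=1}^{m'}g(D_i)+\sigma Z,\qquad Z\sim N(0,I),\quad\sigma:=1/25. \tag{4}$$

The estimator $\mathcal A_V$ has two phases.

**Search.** Let $\nu_1$ be uniform on $V$, and let $\tau:=\lceil200\ln(20|V|)\rceil$. In round $l=1,\dots,\tau$, apply Lemma 2 to $\nu_l$ to obtain $(z_l,\phi_l)$. Query $\phi_l$, receive the answer $a_l$, and set
$$\nu_{l+1}(y)\propto\nu_l(y)\exp\big(2\langle a_l-\mathbb E_{\nu_l}\phi_l,\ \phi_l(y)\rangle\big).$$

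**Tournament.** Draw 2100 of the guesses $z_1,\dots,z_\tau$ uniformly with replacement. The first is the incumbent. Each later guess $z'$ challenges the current incumbent $z$ through the query $y\mapsto\mathbf 1\{d(y,z')<d(y,z)\}$, and replaces it if the answer exceeds $1/2$. Output the last incumbent.

*Proof of Theorem 3.* By Lemma 1, the average in (4) has sensitivity at most $4/(m'\sqrt k)$. There are at most $\tau+2100$ queries, so the privacy parameter is at most $100\sqrt{\tau+2100}/(m'\sqrt k)$. The hypotheses make this at most $\mu$.

*The groups.* Let $\theta$ be a point of $V$ nearest to $T(F)$, and put $r:=6r_k(F)+2d(T(F),V)$. Call a group good if most of its blocks are good. By Hoeffding's inequality this fails with probability at most $e^{-57/8}<10^{-3}$. By Markov's inequality, with probability at least $0.95$, at most $m'/50$ groups are bad. Fix such a data set.

Change fewer than $k$ entries of a good group. A majority of its estimates remain within $r_k(F)$ of $T(F)$. The chosen ball therefore has radius at most $2r_k(F)$ and contains one of these estimates, so its center is within $3r_k(F)$ of $T(F)$. After rounding, $\tilde T\in B(\theta,r)$. For every query $\phi$ and every good group, we conclude that
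$$g(D_i)\in\mathrm{conv}\,\phi\big(V\cap B(\theta,r)\big). \tag{5}$$

*The search.* Write
$$v_l:=\phi_l(\theta)-\mathbb E_{\nu_l}\phi_l,\qquad a_l=\phi_l(\theta)+e_l+\sigma Z_l,\qquad u_l:=v_l+e_l.$$
Both $v_l$ and $e_l$ are determined before $Z_l$ is drawn, and $|e_l|^2\le2$. The update rule gives
$$\frac{\nu_l(\theta)}{\nu_{l+1}(\theta)}=\mathbb E_{y\sim\nu_l}\exp\big(2\langle u_l+\sigma Z_l,\ \phi_l(y)-\phi_l(\theta)\rangle\big).$$
Integrating over $Z_l$ contributes a factor of at most $e^{4\sigma^2}$. Under $\nu_l$, the remaining exponent has mean $-2\langle u_l,v_l\rangle$ and lies in an interval of length $2\sqrt2|u_l|$. By Hoeffding's lemma, the conditional expectation of the ratio is at most
$$\exp\big(4\sigma^2-2\langle u_l,v_l\rangle+|u_l|^2\big)=e^{-\gamma_l},\qquad\gamma_l:=|v_l|^2-|e_l|^2-4\sigma^2.$$
Hence $e^{\gamma_1+\dots+\gamma_l}/\nu_{l+1}(\theta)$ is a nonnegative supermartingale starting at $|V|$. Since $\nu_{\tau+1}(\theta)\le1$, with probability at least $0.95$,
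$$\sum_{l=1}^\tau\gamma_l\le\ln(20|V|)\le\tau/200. \tag{6}$$

Call round $l$ a *hit* if $d(z_l,\theta)\le C_0K(V)r$. In any other round, property 1 of Lemma 2 gives $|v_l|\ge1/6$. Property 2 and (5) give $|e_l|\le1/20+\sqrt2/50<1/10$. So $\gamma_l>1/100$ in such a round, while $\gamma_l>-3$ always. It follows from (6) that at least $\tau/700$ rounds are hits.

*The tournament.* With probability at least $1-e^{-3}$, one of the 2100 guesses comes from a hit. With probability at least $0.99$, every noise term in the tournament is smaller than $0.48=12\sigma$ in absolute value.

Suppose the distances of two contestants from $\theta$ differ by more than $2r$. Their query is then constant on $V\cap B(\theta,r)$. By (5), the noiseless answer is within $0.02$ of that constant, so the nearer contestant wins. In every match, therefore, the winner is at most $2r$ farther from $\theta$ than the nearer contestant.

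The output is thus within $(C_0K(V)+4200)\,r$ of $\theta$. The four failure probabilities sum to less than $1/5$, and the triangle inequality completes the proof. □

## 5. Differentially Private Estimation Without a Range

Theorem 1 makes a prior unavoidable under GDP. Under $(\alpha,\delta)$-differential privacy we can first find a short list and then search it. Say that $\Theta\subset Y$ has *doubling dimension at most $p$*, where $p\ge1$, if every ball of $\Theta$ is covered by $2^p$ balls of $\Theta$ of half the radius.

**Theorem 4.** *Suppose $T$ takes values in a possibly unbounded set $\Theta$ of doubling dimension at most $p$. Fix $r>0$, $\alpha\in(0,1]$ and $\delta\in(0,1/3]$, and put $L:=\ln(1/\delta)$. If*
$$m\ge C\left(1+\frac{L}{k\alpha}+\frac1\alpha\sqrt{\frac{L\,p\ln(2p)}{k}}\right),$$
*then some $(\alpha,\delta)$-differentially private estimator on $mn$ samples has error at most $CK(\Theta)\,r$ at every $F$ with $r_k(F)\le r$.*

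When $\Theta$ lies in a normed space, the ambient dimension does not enter the sample size. It enters the error only through a logarithm. The localization step below uses exponential clocks (Miller et al., 2013) and propose-test-release (Dwork & Lei, 2009).

*Proof.* Let $V$ be a maximal $r$-separated subset of $\Theta$. Doubling gives $|V\cap B(y,jr)|\le(6j)^p$ for $y\in\Theta$ and $j\ge1$. Draw independent standard exponential variables $(E_z)_{z\in V}$. *Label* each $y\in Y$ by a point $z$ minimizing $E_z\,e^{d(y,z)/(200r)}$. By the growth bound and Borel–Cantelli, almost surely the minimum is attained for all $y$.

Let $\theta=T(F)$, $\lambda_z=e^{-d(\theta,z)/(200r)}$ and $\Lambda=\sum_z\lambda_z\ge e^{-1/200}$. The label of $\theta$ equals $z$ with probability $\lambda_z/\Lambda$. The probability that it is farther than $Jr$ from $\theta$ is at most
$$e^{1/200}\sum_{j\ge J}(6j+6)^pe^{-j/200},$$
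which is below $0.01$ for $J=\lceil Cp\ln(2p)\rceil$. Moreover, $z$ beats all its competitors at $\theta$ by a factor exceeding $e^{1/100}$ with probability at least $e^{-1/100}\lambda_z/\Lambda$. Summing over $z$, the label is constant on $B(\theta,r)$ with probability at least $0.99$.

Label the estimates from the first $m_1=\lfloor m/2\rfloor$ blocks, and let $z^*$ be the most common label, with ties broken by a fixed rule. Let $\Delta$ be the least number of entries that must be altered to change $z^*$. Release $z^*$ if $\Delta+\mathrm{Laplace}(1/\alpha)>1+L/\alpha$, and otherwise stop with a fixed output.

This step is $(\alpha,\delta)$-differentially private. If two neighboring data sets have the same $z^*$, their values of $\Delta$ differ by at most one. If they do not, both have $\Delta=1$ and pass the test with probability $\delta/2$.

With probability at least $0.99$, two thirds of these blocks are good. If the label is also constant on $B(\theta,r)$, then $z^*$ is the label of $\theta$ and $\Delta\ge km_1/6$. The test then passes with probability at least $0.99$.

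Finally, apply Theorem 3 to the remaining blocks, with $\mu=\alpha/(2\sqrt L)$ and the list $V\cap B(z^*,(J+1)r)$. This list has log-size $O(p\ln(2p))$, and on the events above it contains a point within $r$ of $\theta$. The two stages use disjoint data and each is $(\alpha,\delta)$-differentially private, so the whole estimator is too. The total failure probability is at most $0.04+0.2<1/4$. □

## 6. Conclusions

In a parameter space without large expanders, the worst-case cost of the range under Gaussian differential privacy is the square root of its log-size. Priors account for all the ways in which this cost can be distributed over the parameter values.

Three questions remain open. We do not know whether the factor $K$ can be removed, which would give the square-root law with constant loss in every metric space. Theorem 2 proves the dependence on $k$ optimal in the worst case, but not for each individual space. And we make no claim of computational efficiency, since the search keeps a weight for every candidate and Lemma 1 ranges over Hamming neighborhoods.

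## References

Afzali, M., Ashtiani, H., and Smith, A. Private evaluation of high-dimensional functions. arXiv:2610.24477, 2026.

Andoni, A., Naor, A., Nikolov, A., Razenshteyn, I., and Waingarten, E. Data-dependent hashing via nonlinear spectral gaps. *STOC*, 2018.

Asi, H., Ullman, J., and Zakynthinou, L. From robustness to privacy and back. *ICML*, 2023.

Beimel, A., Nissim, K., and Stemmer, U. Characterizing the sample complexity of private learners. *ITCS*, 2013.

Błasiok, J., Bun, M., Nikolov, A., and Steinke, T. Towards instance-optimal private query release. *SODA*, 2019.

Bun, M. and Steinke, T. Concentrated differential privacy: simplifications, extensions, and lower bounds. *TCC*, 2016.

Chaudhuri, K. and Hsu, D. Convergence rates for differentially private statistical estimation. *ICML*, 2012.

Dong, J., Roth, A., and Su, W. Gaussian differential privacy. *JRSS B*, 2022.

Dwork, C. and Lei, J. Differential privacy and robust statistics. *STOC*, 2009.

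Fang, J., Dong, W., and Yi, K. Shifted inverse: a general mechanism for monotonic functions under user differential privacy. *CCS*, 2022.

Gromov, M. Random walk in random groups. *GAFA*, 2003.

Hardt, M. and Rothblum, G. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*, 2010.

Hopkins, S., Kamath, G., Majid, M., and Narayanan, S. Robustness implies privacy in statistical estimation. *STOC*, 2023.

Kothari, P., Manurangsi, P., and Velingker, A. Private robust estimation by stabilizing convex relaxations. *COLT*, 2022.

Linial, N., London, E., and Rabinovich, Y. The geometry of graphs and some of its algorithmic applications. *Combinatorica*, 1995.

Miller, G., Peng, R., and Xu, S. Parallel graph decompositions using random shifts. *SPAA*, 2013.

Naor, A. A spectral gap precludes low-dimensional embeddings. *SoCG*, 2017.

Narayanan, S., Mirrokni, V., and Esfandiari, H. Tight and robust private mean estimation with few users. *ICML*, 2022.

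Nikolov, A., Talwar, K., and Zhang, L. The geometry of differential privacy: the sparse and approximate cases. *STOC*, 2013.

Nissim, K., Raskhodnikova, S., and Smith, A. Smooth sensitivity and sampling in private data analysis. *STOC*, 2007.

Nowak, R. The geometry of generalized binary search. *IEEE Trans. Inf. Theory*, 2011.

Sinclair, A. and Jerrum, M. Approximate counting, uniform generation and rapidly mixing Markov chains. *Information and Computation*, 1989.

Steinke, T. and Ullman, J. Tight lower bounds for differentially private selection. *FOCS*, 2017.

Tsfadia, E., Cohen, E., Kaplan, H., Mansour, Y., and Stemmer, U. FriendlyCore: practical differentially private aggregation. *ICML*, 2022.

## A. Proof of Proposition 1

Let $(U,U')$ be one stationary step of an expander with transition operator $P$ and steps of length at most $s$. For any Hilbert-valued $f$, the bound on $P$ gives
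$$\mathbb E|f(U)-\mathbb Ef(U)|^2\le\mathbb E|f(U)-f(U')|^2. \tag{7}$$

For $1\le q\le2$, Schoenberg's theorem provides a Hilbert-valued $f$ with $|f(x)-f(y)|^2=\|x-y\|_q^q$. Then (7) gives $\mathbb E\|U-\tilde U\|_q^q\le2s^q$, so $K\le2$.

On a Hadamard manifold, let $b$ minimize $\mathbb E\,d(U,b)^2$, and take $f=\exp_b^{-1}$. This map is 1-Lipschitz, has mean zero, and satisfies $|f(y)|=d(y,b)$. By (7), $\mathbb E\,d(U,b)\le s$, so $K\le2$.

In a $p$-dimensional normed space, John's theorem provides a Euclidean norm with $|v|\le\|v\|\le\sqrt p\,|v|$. Let $f(y)=y-\mathbb EU$. By (7), $\mathbb E|f(U)|^2\le s^2$, and hence $\mathbb E\|P^jf(U)\|\le\sqrt p\,2^{-j}s$. Also $\|f-P^jf\|\le js$ pointwise. Taking $j=\lceil\frac12\log_2p\rceil$ gives $\mathbb E\|f(U)\|\le(j+1)s$, so $K\le2(j+1)\le\log_2p+4$. □
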